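# Compressed Motion Sensing with an Unknown Flow: Sharp Sparsity Exponents for Gaussian Turbulence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery of $s$ uniformly random particles on a grid of side $d$, in two or three dimensions, from projections along $K\ge2$ fixed lattice directions at two points in time. The flow that moves the particles is unknown. It is a divergence-free Gaussian field of known regularity $\alpha>0$, with displacements of order $d^\tau$, $0\le\tau<1$. For $s=d^\sigma$ between the single-frame limit and one particle per ray, we find an explicit exponent $\Gamma(\sigma,\tau,\alpha)$ that decides the problem whenever it is nonzero. If $\Gamma<0$, a linear program of polynomial size recovers all but a vanishing fraction of the particles and their displacements. If $\Gamma>0$, no method locates a positive fraction of the particles. With three cameras in three dimensions, no known motion allows an exponent above $9/5$. An unknown flow attains $9/5$ for a suitable time step if $\alpha>1/6$, and for no time step if $\alpha<1/6$. For Kolmogorov's value $\alpha=1/3$, it does so exactly when $1/10\le\tau\le1/5$. The recovery guarantee also covers deterministic Hölder flows that satisfy two collision bounds.

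## 1 Introduction

**Overview, Motivation.** Tomographic particle imaging asks for a sparse vector $x$ of particle counts on a grid, given

$$Ax=b_x,\qquad x\ge0, \tag{1}$$

where $A$ sums along a few directions. In *compressed motion sensing (CMS)*, introduced by Dalitz, Petra and Schnörr [9], the particles move to $y=Px$ and are recorded again. If $P$ is known, one solves

$$\begin{pmatrix}A\\ AP\end{pmatrix}x=\begin{pmatrix}b_x\\ b_y\end{pmatrix},\qquad x\ge0. \tag{2}$$

For three orthogonal cameras and a $d\times d\times d$ grid, the critical sparsity of (1) derived in [17] has order $d^{3/2}$. The one derived in [9] for (2), with a random permutation $P$, has order $d^{9/5}$.

In an experiment, however, $P$ is the quantity to be measured. For this case, [9] proposes the transport problem

$$\min_{Z\ge0}\ \operatorname{tr}(C^\top Z)\quad\text{subject to}\quad AZ\mathbb 1=b_x,\quad AZ^\top\mathbb 1=b_y. \tag{3}$$

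Its guarantee [9, Corollary 1] asserts the existence of a suitable cost $C$, which may depend on the true motion. In the experiments of [9], the Euclidean cost fails for larger displacements, and a cost built from the true orbits repairs it. This leaves the central question open: *how much of the gain of (2) survives when the flow is unknown?*

The difficulty is circular. Beyond the single-frame limit, almost all voxels compatible with one frame are *ghosts* and contain no particle. The flow is needed to remove the ghosts, and the particles are needed to find the flow.

We answer the question at the level of exponents, for a standard Gaussian model of turbulence. Recovery always means recovery of all but a vanishing fraction of the particles. Our **objectives** are to show that:

1. a single explicit exponent separates recovery from complete failure, for every regularity of the flow and every displacement scale $d^\tau$ with $0\le\tau<1$ (Theorem 1);
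2. on the recovery side, one linear program of polynomial size finds positions and displacements jointly, without a cost matrix (Theorem 2);
3. above a critical regularity, and for a suitable time step, ignorance of the flow costs nothing in the exponent (Corollary 1).

**Related Work.** The closest work is [9] and its static precursor [17], whose count of ghost voxels appears below as the exponent $\gamma_0$. Alpers and Gritzmann [4] show that tomographic tracking is NP-hard in the worst case, already for two frames and two directions. Exact recovery of particles that move on straight lines is studied in [2, 12]. Transport regularization of dynamic inverse problems is studied in [6], and tomography of particles under parametric ballistic motion in [7]. We know of no earlier result that determines the recoverable number of particles under an unknown nonparametric flow.

When the positions are observed directly, thresholds for matching independently perturbed point clouds are given in [13, 20], and rates for estimating a smooth transport in [15]. Here the positions themselves are hidden.

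In experimental fluid dynamics, ghosts are suppressed by testing them against an estimated flow [8, 14, 16, 19]. Ghosts that travel with the flow are described in [10]. Both ideas enter our analysis.

We also borrow some standard tools. The linear program combines voting for local motions, as in the Hough transform, with the disjunctive formulation of Balas [5]. Lemma 4 uses the disjointness bound of Erdős and Tetali [11]. Lemma 2 is a form of local nondeterminism [18]. The impossibility proofs refine the counting bound of group testing [3].

## 2 Sparse Recovery Thresholds

**Imaging Setup.** Fix $D\in\{2,3\}$ and $K\ge2$ pairwise non-parallel primitive vectors $\theta_1,\dots,\theta_K\in\mathbb Z^D$. Let

$$V=\{0,\dots,d-1\}^D,\qquad V^+=\{-d,\dots,2d-1\}^D.$$

A *ray* of camera $c$ is a nonempty intersection of $V^+$ with a line parallel to $\theta_c$. Fix integer $(D-1)\times D$ matrices $\pi_c$ with kernel $\mathbb R\theta_c$. Then $p,p'$ lie on the same ray of camera $c$ if and only if $\pi_cp=\pi_cp'$. The sensor $A$ is the incidence matrix of rays and voxels. Coordinate directions give the sensor of [9, Eq. (7)].

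We use three geometric facts. Distinct rays share at most one voxel. There are $O(d^{D-1})$ rays. A ray has $O(l)$ voxels in any set of diameter at most $l$, for $l\ge1$.

The particles $p_1,\dots,p_s$ are independent and uniform in $V$. A field $v:[0,1]^D\to\mathbb R^D$, independent of them, moves them to $q_i=P(p_i)$, where

$$P(p)=p+[\,U\,v(p/d)\,] \tag{4}$$

and $[\cdot]$ rounds to the nearest lattice point. The amplitude $U$ is proportional to the time step. Particles that leave $V^+$ are not recorded. Under our assumptions, the probability that any does so tends to zero.

A *track* is a pair $(p,q)\in V\times V^+$, and the matrix $Z^*$ counts the particles on each track. Thus $x=Z^*\mathbb 1$ and $y=Z^{*\top}\mathbb 1$, and the data are $b=(b_x,b_y)=(Ax,Ay)$. A *pixel* is a ray in one of the two frames. A track $(p,q)$ *lights* $2K$ pixels: the rays through $p$ in the first frame and those through $q$ in the second.

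Define

$$\sigma_0=D-1-\frac1{K-1},\qquad \sigma_1=D-1-\frac1{2K-1}.$$

Throughout we assume

$$s=\lceil d^\sigma\rceil,\quad U=d^\tau,\qquad \sigma_0<\sigma<D-1,\quad 0\le\tau<1,\quad\alpha>0. \tag{5}$$

All parameters are fixed as $d\to\infty$, and constants $C$ may depend on them. We write *w.h.p.* for probability tending to one.

**Flow Model.** The *Gaussian flow of regularity $\alpha$* is the centered stationary Gaussian field on $\mathbb R^D$ with

$$\mathbb E\,v(\xi+z)v(\xi)^\top=\int e^{i\zeta\cdot z}S(\zeta)\,d\zeta,\qquad S(\zeta)=\frac{|\zeta|^2I-\zeta\zeta^\top}{(1+|\zeta|^2)^{\alpha+D/2+1}}. \tag{6}$$

It is divergence-free, and its energy spectrum decays like $|\zeta|^{-1-2\alpha}$. For $D=3$ and $\alpha=1/3$, this is the von Kármán model with Kolmogorov's $-5/3$ law.

**Main Result.** Put $\bar\alpha=\min\{\alpha,1\}$, $\beta=\min\{D-1,1/\bar\alpha\}$ and

$$r=D-1-\sigma,\qquad \gamma_0=1-(K-1)r,\qquad \ell=\Big(\tau-\frac{\alpha\sigma}D\Big)_+ . \tag{7}$$

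By (5) we have $0<r<1$ and $\gamma_0>0$. Note also that $\gamma_0=D-\sigma-Kr$. Finally, let

$$\kappa=\min\{r,\beta\tau\},\qquad \Gamma=\gamma_0+D\ell-K\kappa. \tag{8}$$

An *estimator* is a possibly randomized map from the data to a set $\hat S\subset V$ with $|\hat S|\le s$. We say that *recovery is impossible* if $|\{i:p_i\in\hat S\}|/s\to0$ in probability for every sequence of estimators.

**Theorem 1.** *Assume (5).*

**(a)** *Let $v$ be the Gaussian flow of regularity $\alpha$, and let $\Gamma<0$. There is a linear program of size polynomial in $d$, built from the data, the sensor and $(\sigma,\tau,\alpha)$ alone, such that w.h.p. each of its solutions satisfies $\|Z-Z^*\|_1\le d^{-\epsilon_0}s$, for some fixed $\epsilon_0>0$.*

**(b)** *Let $v$ be the same flow, and let $\Gamma>0$. Then recovery is impossible.*

**(c)** *If $\sigma>\sigma_1$, recovery is impossible for every motion $P:V\to V^+$, even if the estimator knows $P$.*

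Here $\|\cdot\|_1$ is the entrywise norm. In (a), rounding $Z$ gives both end points of all but $o(s)$ particles exactly. For $\tau=0$ we have $\Gamma=\gamma_0>0$, so (b) also shows that one frame does not suffice when $\sigma>\sigma_0$.

*Remark 1.* The exponent $\Gamma$ has a simple reading. One frame produces $d^{\gamma_0}$ ghosts per particle. Neighboring particles determine the flow up to $d^\ell$ voxels, which leaves $d^{D\ell}$ possible end points for a ghost. Each camera confirms a false end point with chance about $d^{-\kappa}$. It does so either by accident ($d^{-r}$) or because the particle that caused the ghost travels with it ($d^{-\beta\tau}$).

**Collision Bounds.** For $\epsilon>0$ and $0\le\kappa\le r$, consider the following conditions on $P$, where $p,p'$ range over $V$:

$$\big|\{(p,p'):P(p)=P(p')\}\big|\le d^{D+\epsilon}, \tag{M1}$$

$$\big|\{(p,p'):\pi_cp=\pi_cp',\ \pi_{c'}P(p)=\pi_{c'}P(p')\}\big|\le d^{D+1-\kappa+\epsilon}\quad\text{for all }c,c'. \tag{M2}$$

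The first says that the flow hardly compresses the grid. The second says that it separates points on a common ray.

Call $p\in V$ *good* if it is the first entry of at most $d^{2\epsilon}$ pairs in (M1), and of at most $d^{1-\kappa+2\epsilon}$ pairs in each set in (M2). Under these conditions, all but a fraction $(K^2+1)d^{-\epsilon}$ of the voxels are good. A particle is good if it starts at a good voxel. Put

$$\rho=d^{-r},\qquad \omega=d^{-\kappa},\qquad \nu=d^{\sigma-D},$$

so that $\rho\le\omega$ and $\nu\le\rho^K$. For fixed $P$, the definition bounds the expected number of good particles that

$$\begin{aligned}
&\text{occupy a given voxel in a given frame} &&\text{by } Cd^{2\epsilon}\nu,\\
&\text{light a given pixel} &&\text{by } Cd^{2\epsilon}\rho,\\
&\text{light two given pixels, one in each frame} &&\text{by } Cd^{2\epsilon}\rho\omega .
\end{aligned}\tag{9}$$

We use the Hölder norm $\|\cdot\|_{C^a}$ on $[0,1]^D$. It controls the derivatives of order less than $a$, and the Hölder constant of exponent $a+1-\lceil a\rceil$ of the highest of these.

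**Lemma 1.** *Let $v$ be the Gaussian flow, $0<a<\alpha$ and $\epsilon>0$. Then w.h.p.:*

1. *$\|v\|_{C^a}\le d^\epsilon$;*
2. *(M1) and (M2) hold with $\kappa$ from (8);*
3. *$P$ maps each ray into at most $d^{\beta\tau+3\epsilon}$ rays of the same camera.*

*Proof.* (1) We have $\int|\zeta|^{2a'}\operatorname{tr}S(\zeta)\,d\zeta<\infty$ for all $0\le a'<\alpha$. By Kolmogorov's continuity theorem for Gaussian fields (see [1]), $\|v\|_{C^a}$ is almost surely finite. It does not depend on $d$.

(2) For a unit vector $e$ and $0<|z|\le\sqrt D$, the variance of $e\cdot(v(\xi+z)-v(\xi))$ equals

$$2\int_0^\infty\frac{t^{D+1}}{(1+t^2)^{\alpha+D/2+1}}\int_{|u|=1}\big(1-\cos(t\,u\cdot z)\big)\big(1-(u\cdot e)^2\big)\,du\,dt .$$

The inner integral is comparable to $\min\{1,t^2|z|^2\}$, uniformly in $e$ and in the direction of $z$. Indeed, it is continuous and positive, it has order $t^2|z|^2$ near zero, and it tends to a positive constant as $t|z|\to\infty$.

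Hence the covariance of the increment lies between two constant multiples of $\varphi(z)^2I$, for a scalar $\varphi(z)$. The ranges $t\le1/2$ and $t\ge1/|z|$ give $\varphi(z)\ge|z|^{\bar\alpha}/C$.

Let $p'=p+\Delta$ with $\Delta\ne0$, and let $X=U(v(p'/d)-v(p/d))$. The density of $X$ at $w$ is at most

$$C(U\varphi)^{-D}\exp\big(-|w|^2/(CU^2\varphi^2)\big)\le C|w|^{-D}.$$

The event $P(p)=P(p')$ forces $|X+\Delta|\le\sqrt D$, so it has probability at most $C|\Delta|^{-D}$. The count in (M1) therefore has expectation $O(d^D\log d)$.

In (M2) we have $\Delta=j\theta_c$ with $|j|\le d$, and $\pi_{c'}X$ must lie in a given ball of bounded radius. For $j\neq0$, this has probability at most

$$C\min\big\{1,\big(U(|j|/d)^{\bar\alpha}\big)^{-(D-1)}\big\}\le C\big(U(|j|/d)^{\bar\alpha}\big)^{-\beta}\le CU^{-\beta}d/|j|,$$

because $\beta\le D-1$ and $\bar\alpha\beta\le1$. The count has expectation $O(d^D+d^{D+1-\beta\tau}\log d)$, which is $O(d^{D+1-\kappa}\log d)$. Markov's inequality gives both claims.

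(3) We may assume $\epsilon<\bar\alpha$. By (1), w.h.p. all displacements are $O(d^{\tau+\epsilon})$. Each ray is then mapped into $O(d^{(D-1)(\tau+\epsilon)})$ rays of its camera.

For a second bound, use (1) in the form $\|v\|_{C^{\bar\alpha-\epsilon/2}}\le d^{\epsilon/2}$. It implies

$$|v(p/d)-v(p'/d)|\le d^\epsilon(|p-p'|/d)^{\bar\alpha}\qquad(p,p'\in V).$$

Cut the part of the ray in $V$ into $O(U^{1/\bar\alpha})$ pieces of diameter at most $dU^{-1/\bar\alpha}$. On each piece the displacement varies by $O(d^\epsilon)$. So the image meets $O(d^{\tau/\bar\alpha+(D-1)\epsilon})$ rays. The smaller of the two bounds gives the claim. □

**Lemma 2.** *For $0<h\le1$, the Gaussian flow has the law of a sum $v'+w$ of independent centered stationary Gaussian fields. Here $w(\xi)\sim\mathcal N(0,c_0h^{2\alpha}I)$, with $c_0>0$ independent of $h$, and the covariance of $w$ vanishes at distances greater than $h$.*

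*Proof.* Let $\chi\ne0$ be smooth, real, radial and supported in the ball of radius $1/2$. Define

$$S_h(\zeta)=c_1h^{2\alpha+D+2}\,|\hat\chi(h\zeta)|^2\,(|\zeta|^2I-\zeta\zeta^\top).$$

The function $\hat\chi$ decays rapidly, and $1+h^2|\zeta|^2\ge h^2(1+|\zeta|^2)$. Hence $S_h\preceq S$ for a small $c_1>0$ independent of $h$.

Take $w$ and $v'$ independent, with spectral densities $S_h$ and $S-S_h$. The covariance of $w$ at $z$ is a constant multiple of $h^{2\alpha}(\nabla\nabla^\top-I\nabla^2)(\chi*\chi)(z/h)$. It vanishes for $|z|>h$. At $z=0$ it equals $c_0h^{2\alpha}I$ by rotational symmetry. □

## 3 Joint Reconstruction and Motion Estimation

**Local Motion Hypotheses.** The objective of (3) scores each track separately. We instead require nearby tracks to agree on a common local motion. For a small $\epsilon>0$, put

$$H=\lceil d^{1-\sigma/D+\epsilon}\rceil,\qquad L=\lceil d^{\ell+(2+\alpha)\epsilon}\rceil. \tag{10}$$

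Partition $V$ into boxes $Q$, called *blocks*, with side lengths in $[H,2H)$. There are at most $d^{-D\epsilon}s$ blocks.

A *hypothesis* on a block $Q$ with lowest corner $z_Q$ is a polynomial displacement

$$\psi(p)=\sum_{|j|<\alpha}a_j\Big(\frac{p-z_Q}H\Big)^{j},\qquad a_j\in\mathbb Z^D,\quad |a_0|_\infty\le d,\quad |a_j|_\infty\le\frac H{\log d}\ \ (j\ne0),$$

where $j$ is a multi-index. For $\alpha\le1$, a hypothesis is just one displacement vector. Its *tube* is

$$T=\{(p,q)\in Q\times V^+:\ |q-p-\psi(p)|_\infty\le L\}.$$

Let $\mathcal T_Q$ be the family of tubes over $Q$.

**A Lifted Linear Program.** Give each tube $T$ a weight $\lambda_T\ge0$ and a matrix $Z_T\ge0$ supported on $T$. With $Z=\sum_TZ_T$, solve

$$\begin{aligned}
\max\ \mathbb 1^\top Z\mathbb 1\quad\text{subject to}\quad
&AZ\mathbb 1\le b_x,\qquad AZ^\top\mathbb 1\le b_y,\\
&AZ_T\mathbb 1\le\lambda_T\mathbb 1,\qquad AZ_T^\top\mathbb 1\le\lambda_T\mathbb 1\quad\text{for all }T,\\
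&\textstyle\sum_{T\in\mathcal T_Q}\lambda_T=1\quad\text{for all }Q.
\end{aligned}\tag{11}$$

Each block distributes one vote among its hypotheses. The constraints imply $Z\le1$ entrywise.

The guarantee for (11) needs no Gaussian assumption, and it allows errors in the data.

**Theorem 2.** *Assume (5), and let $\kappa\in[0,r]$ be any number with $\Gamma:=\gamma_0+D\ell-K\kappa<0$. Let $\epsilon>0$ be sufficiently small. Suppose that the deterministic field $v$, which may depend on $d$, satisfies $\|v\|_{C^\alpha}\le d^\epsilon$, (M1) and (M2).*

*Then the following holds w.h.p., uniformly in $v$. For every $\tilde b\ge0$, every solution of (11) with data $\tilde b$ satisfies*

$$\|Z-Z^*\|_1\le C\big(d^{-\epsilon/2}s+\|\tilde b-b\|_1\big).$$

The next two lemmas use the assumptions of Theorem 2 and take $d$ large. In particular $\tau+\epsilon<1$, so $P(V)\subset V^+$.

**Lemma 3.**

1. *There are at most $d^{C_0}$ tubes, where $C_0$ depends only on $D$ and $\alpha$.*
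2. *For each block $Q$, some $T\in\mathcal T_Q$ contains $(p,P(p))$ for all $p\in Q$.*
3. *In any tube, the first ends of the tracks lie in a set of diameter $O(H)$, and so do the second ends. If one end is fixed, the other lies in a set of diameter $O(L)$.*

*Proof.* (1) A hypothesis has a bounded number of integer coefficients, each of modulus at most $d$.

(2) Take the Taylor polynomial of $Uv(\cdot/d)$ at $z_Q$, with all terms of degree less than $\alpha$. Its constant coefficient is at most $d^{\tau+\epsilon}$, and the others are at most $Hd^{\tau+\epsilon-1}$. Rounding the coefficients therefore gives a hypothesis. Its distance from $P(p)-p$ on $Q$ is

$$O\big(1+Ud^\epsilon(H/d)^\alpha\big)=O\big(d^{\ell+(1+\alpha)\epsilon}\big)\le L.$$

(3) Each hypothesis has Lipschitz constant $O(1/\log d)\le1/2$ on its block. Hence $p\mapsto p+\psi(p)$ is bi-Lipschitz, with constants $1/2$ and $3/2$. It remains to check that $L\le H$. For small $\epsilon$ this follows from $D\ell<K\kappa\le Kr<D-\sigma$. □

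Call a set $J$ of at least two good particles a *witness* for a track if each pixel of the track is lit by exactly one member of $J$, and each member lights a pixel of the track. A witness *in* a tube is a witness for one of its tracks.

**Lemma 4.** *There is a constant $m$ such that w.h.p. no tube has $m$ pairwise disjoint witnesses.*

*Proof.* Write $\lesssim$ for an inequality up to a factor $Cd^{O(\epsilon)}$. From (7), (10) and $K-1\ge K/D$ we obtain

$$H^D\nu\lesssim1,\qquad H^DL^D\rho^K\omega^K\lesssim d^\Gamma,\qquad L^D\rho^K\le L^D\omega^K\lesssim d^\Gamma,$$

$$L\rho^{K-1}\le(L^D\rho^K)^{1/D}\lesssim d^{\Gamma/D}.$$

Fix a tube $T$. It has $O(H^DL^D)$ tracks. We bound the expected number $M_T$ of witnesses in $T$.

A witness for $(p,q)$ partitions the $2K$ pixels of the track among its members. There are boundedly many partitions. Distinct particles are independent, so the bounds (9) multiply. A particle that lights two pixels in one frame occupies the corresponding end of the track, and thus lights all $K$ pixels in that frame. No member can do this in both frames, since $|J|\ge2$. Three cases remain.

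*Case 1: each member lights at most one pixel per frame.* If $t\le K$ members light two pixels, the contribution is

$$\lesssim H^DL^D\rho^{2K-2t}(\rho\omega)^t\le H^DL^D\rho^K\omega^K\lesssim d^\Gamma.$$

*Case 2: a member occupies one end and lights no pixel in the other frame.* The other frame is covered by one further particle or by $K$ distinct ones. The contribution is

$$\lesssim H^DL^D\nu(\nu+\rho^K)\lesssim L^D\rho^K\lesssim d^\Gamma.$$

*Case 3: a member occupies one end and lights exactly one pixel in the other frame.* Choose this particle first. By Lemma 3(3) and (9), the expected number of choices is $\lesssim H^D\nu\lesssim1$. The other end of the track then lies on a given ray and in a set of diameter $O(L)$, which leaves $O(L)$ tracks. The remaining $K-1$ pixels need distinct particles, since a particle lighting two of them would also light the pixel already covered. The contribution is $\lesssim L\rho^{K-1}\lesssim d^{\Gamma/D}$.

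Thus $M_T\le d^{\Gamma/(2D)}$ for small $\epsilon$ and large $d$.

Whether $J$ is a witness in $T$ depends only on the positions of its members. For disjoint sets these events are independent. The probability that $T$ has $m$ disjoint witnesses is therefore at most $M_T^m$. Choose $m$ with $m|\Gamma|/(2D)>C_0$, and sum over all tubes. □

*Proof of Theorem 2.* Call a particle *regular* if it is good and shares no pixel with another particle. Let $N$ be the number of particles that are not regular.

By (M1) and Cauchy–Schwarz along rays, two given particles share a pixel with probability $O(d^{1-D+\epsilon})$. For $2\epsilon\le r$, this gives

$$\mathbb EN\le Cs(d^{-\epsilon}+d^{\epsilon-r})\le Cd^{-\epsilon}s .$$

So $N\le d^{-\epsilon/2}s$ w.h.p. Assume this bound and the conclusion of Lemma 4. Neither involves $\tilde b$. Put $\delta=\|\tilde b-b\|_1$.

*The optimal value is large.* In each block, give weight one to the tube from Lemma 3(2). On the track of each regular particle, put the minimum of $1$ and the values of $\tilde b$ at its pixels. Regular particles have disjoint sets of pixels, so this is feasible. Its total mass is at least $s-N-\delta$.

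*False tracks carry little mass.* Let $Z$ be feasible. Call a pixel regular if a regular particle lights it. The entries of $b$ at the other pixels sum to $2KN$. So the tracks that light any such pixel carry mass at most $2KN+\delta$.

Call a track a *ghost track* if all its pixels are regular but it is not the track of a regular particle. The particles that light its pixels form a witness. There are at least two of them, because the pixels of a track determine it.

In a tube $T$, choose a maximal family of ghost tracks whose witnesses are pairwise disjoint. It has fewer than $m$ members. Their witnesses contain at most $2Km$ particles, which light at most $4K^2m$ pixels. By maximality, every ghost track in $T$ lights one of these pixels. The second line of (11) now bounds the mass of $Z_T$ on ghost tracks by $4K^2m\lambda_T$.

Sum over all tubes and blocks. The total mass $F$ of $Z$ outside the tracks of regular particles satisfies

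$$F\le2KN+\delta+4K^2m\,d^{-D\epsilon}s.$$

*Conclusion.* An optimal $Z$ puts mass at least $s-N-\delta-F$ on the $s-N$ tracks of regular particles. On each of these tracks, $Z\le1=Z^*$. The mass of $Z^*$ elsewhere is $N$. Hence $\|Z-Z^*\|_1\le\delta+2F+N$. □

*Proof of Theorem 1(a).* Take $\kappa$ from (8). Choose $a<\alpha$ so close to $\alpha$ that

$$\gamma_0+D(\tau-a\sigma/D)_+-K\kappa<0.$$

By Lemma 1, the Gaussian flow satisfies the assumptions of Theorem 2 w.h.p., with $a$ in place of $\alpha$. Condition on $v$ and apply that theorem with $\tilde b=b$. By Lemma 3(1), the program has polynomial size. □

*Remark 2.* Theorem 2 applies to explicit flows. Let $v$ be a fixed $C^\alpha$ field with $\alpha\ge1$ that shears every line of sight:

$$|\pi_c(v(\xi+t\theta_c)-v(\xi))|\ge|t|/C\quad\text{for all }c\text{ and all }\xi,\ \xi+t\theta_c\in[0,1]^D.$$

The map $p\mapsto p+Uv(p/d)$ is bi-Lipschitz, which gives (M1). The pairs in (M2) have distance $O(d/U)$ if $c=c'$, and $O(1)$ otherwise. So (M2) holds with $\kappa=\min\{r,\tau\}$.

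## 4 Limits of Recovery

Fix $\eta\in(0,1)$ and put $k=\lceil\eta s\rceil$. Constants may now depend on $\eta$. By conditioning on its random seed, we may assume that the estimator is deterministic.

We reveal all particles except $k$ of them. The remaining data can then take too few values to identify those $k$.

**Lemma 5.** *The data generated by $k$ tracks take at most $(Cd^{2r})^{Kk}$ values. Suppose that each ray is assigned a set of at most $M$ rays of the same camera. If only tracks are allowed that move each of their rays into its assigned set, the data take at most $(Cd^rM)^{Kk}$ values.*

*Proof.* The image of one camera in one frame is a multiset of $k$ among $n_0=O(d^{D-1})$ rays. There are at most

$$\binom{n_0+k}{k}\le\big(e(1+n_0/k)\big)^k\le(Cd^r)^k$$

such images. Under the restriction, each first image is compatible with at most $M^k$ second images. □

**Known Motion.**

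**Proposition 1.** *Let the estimator know $P:V\to V^+$. Suppose that $\mu=r$, or that $P$ maps each ray into at most $d^\mu$ rays of the same camera. If $\gamma_0>K\mu$, recovery is impossible, uniformly in $P$.*

*Proof.* Fix a set $I$ of $k$ particles and condition on the others. By Lemma 5, the data $b^I$ generated by $I$ take at most $(Cd^{r+\mu})^{Kk}$ values. Each value determines $b$, and hence $\hat S$.

The event that $p_i\in\hat S$ for all $i\in I$ therefore consists of at most $(Cd^{r+\mu})^{Kk}s^k$ tuples $(p_i)_{i\in I}$. Each has probability $d^{-Dk}$. Since $\gamma_0=D-\sigma-Kr$, the event has probability at most $(Cd^{K\mu-\gamma_0})^k$.

There are at most $2^s\le2^{k/\eta}$ sets $I$. So w.h.p. $\hat S$ contains the positions of fewer than $\eta s$ particles. □

*Proof of Theorem 1(c).* Take $\mu=r$, and note that $\gamma_0-Kr=(2K-1)(\sigma-\sigma_1)$. □

**Unknown Motion.** The fine scales of the flow add entropy. To use it against an estimator of positions, we must also show that positions and data nearly determine the displacements.

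**Proposition 2.** *Let $v$ be the Gaussian flow, and let $0<\ell'\le\min\{\ell,Kr/D\}$. If*

$$\Gamma':=\gamma_0+D\ell'-K\min\{r,(D-1)\tau\}>0,$$

*then recovery is impossible.*

*Proof.* Let $\epsilon>0$ be small.

*Step 1: independent displacements.* Put $h=d^{(\ell'-\tau)/\alpha-\epsilon}$. Since $\ell'\le\ell=\tau-\alpha\sigma/D$, we have $h\le d^{-\sigma/D-\epsilon}$. Write $v=v'+w$ as in Lemma 2. Each coordinate of $Uw(p/d)$ has standard deviation $\sqrt{c_0}\,d^{\ell'-\alpha\epsilon}$. Define the window

$$W(p)=\{q\in V^+:\ |q-p-Uv'(p/d)|_\infty\le d^{\ell'}+1\}.$$

By Lemma 1 and the Gaussian tail bound, w.h.p. (M1) and (M2) hold, and

$$P(p)\in W(p),\qquad |P(p)-p|_\infty\le2d^{\tau+\epsilon}\qquad\text{for all }p\in V. \tag{12}$$

Call particle $i$ *isolated* if $|p_i-p_j|>hd$ for all $j\ne i$. This fails with probability $O(s(h+1/d)^D)=o(1)$.

*Step 2: few completions.* Call $q\in W(p_i)$ a *completion* of particle $i$ if each of its $K$ pixels in the second frame is lit by a good particle. Condition on $v'$ and $w$ with the properties above, and on $p_i$. We bound the expected number of completions by (9), distinguishing four types.

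- The voxel $q_i$ contributes at most $1$.
- Voxels occupied by another good particle contribute at most $Cd^{2\epsilon}d^{D\ell'}\nu$.
- Voxels covered by particle $i$ and $K-1$ other distinct particles lie on the $K$ rays through $q_i$. They contribute at most $Cd^{\ell'}(d^{2\epsilon}\rho)^{K-1}$.
- Voxels covered by $K$ distinct particles other than $i$ contribute at most $Cd^{D\ell'}(d^{2\epsilon}\rho)^K$.

We have $\nu\le\rho^K$ and $\ell'\le Kr/D\le(K-1)r$. So the total is $O(d^{2K\epsilon})$.

Call a particle *typical* if it is good and isolated and has at most $d^{3K\epsilon}$ completions. Let $\mathcal E$ be the event that (12) holds and at most $\eta s$ particles are not typical. By Markov's inequality, $\mathcal E$ holds w.h.p.

*Step 3: counting.* Fix a set $I$ of $k$ particles. Let $\mathcal E_I$ be the event that $\mathcal E$ holds and every $i\in I$ is typical with $p_i\in\hat S$. Condition on $v'$ and on $(p_j,w(p_j/d))$ for $j\notin I$. This fixes all windows and all tracks outside $I$.

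Let $\mathcal F$ be the family of tuples of tracks $(p_i,q_i)_{i\in I}$ with the following properties for every $i\in I$. Here $b^I$ and $\hat S$ are computed from the tuple and the fixed tracks.

- Particle $i$ is isolated, and $p_i\in\hat S$.
- We have $q_i\in W(p_i)$ and $|q_i-p_i|_\infty\le2d^{\tau+\epsilon}$.
- At most $d^{3K\epsilon}$ voxels of $W(p_i)$ have all their second-frame pixels lit in $b^I$.

The family $\mathcal F$ is determined by the conditioning. On $\mathcal E_I$ the true tuple belongs to $\mathcal F$. Indeed, all members of $I$ are then good, so every voxel counted in the third property is a completion.

To count $\mathcal F$, first choose $b^I$, using Lemma 5 with $M=Cd^{(D-1)(\tau+\epsilon)}$. This determines $\hat S$. Then choose each $p_i$ in at most $s$ ways. Finally choose each $q_i$, which is among the voxels counted in the third property. This gives

$$|\mathcal F|\le\Big(Cd^{\,Kr+K\min\{r,(D-1)\tau\}+\sigma+O(\epsilon)}\Big)^k .$$

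Now fix a tuple in $\mathcal F$. Its starting points occur with conditional probability $d^{-Dk}$. Given these isolated starting points, Lemma 2 shows that the vectors $Uw(p_i/d)$, $i\in I$, are independent of each other and of the conditioning. Each has density at most $Cd^{-D(\ell'-\alpha\epsilon)}$, and prescribing $q_i$ confines it to a unit cube. The tuple thus has conditional probability at most $(Cd^{-D-D\ell'+O(\epsilon)})^k$.

Multiplying the two bounds yields

$$\Pr(\mathcal E_I)\le\big(Cd^{-\Gamma'+O(\epsilon)}\big)^k .$$

For small $\epsilon$, the sum over the at most $2^{k/\eta}$ sets $I$ tends to zero. If $\mathcal E$ holds and $\hat S$ contains the positions of at least $2\eta s$ particles, then some $\mathcal E_I$ occurs. Since $\eta$ was arbitrary, the claim follows. □

*Proof of Theorem 1(b).* Let $\Gamma>0$.

If $\ell=0$, then $\gamma_0>K\min\{r,\beta\tau\}$. Reveal $v$ to the estimator. By Lemma 1(3), Proposition 1 applies w.h.p. with $\mu=\min\{r,\beta\tau+3\epsilon\}$ for small $\epsilon$.

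If $\ell\ge Kr/D$, apply Proposition 2 with $\ell'=Kr/D$. Then $\Gamma'\ge\gamma_0>0$.

If $0<\ell<Kr/D$, apply Proposition 2 with $\ell'=\ell$. Then $\Gamma'=\Gamma$, unless $\beta<D-1$ and $\beta\tau<r$. We show that this exception cannot occur.

In the exceptional case $D=3$ and $\beta=1/\bar\alpha$, so $\beta\ge1$ and $\alpha\beta\ge1$. Hence

$$r>\kappa=\beta\tau=\beta\ell+\alpha\beta\sigma/3\ge\ell+\sigma/3.$$

Using $K\ge2$ and $\sigma>\sigma_0\ge1$, we get

$$\Gamma\le1-r+3\ell-2\kappa\le1-r+\kappa-\sigma<1-\sigma<0,$$

a contradiction. □

## 5 Consequences and Examples

In this section $v$ is the Gaussian flow, and (5) remains in force. We say that *recovery succeeds* if the conclusion of Theorem 1(a) holds.

**Critical Regularity.** By Theorem 1(c), no motion allows an exponent above $\sigma_1$. The experimenter can choose the time step, so we ask when an unknown flow reaches this limit. Define

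$$\alpha_c=\frac{D}{(D-1)\big((D-1)(2K-1)-1\big)}.$$

**Corollary 1.** *If $\alpha>\alpha_c$ and $\tau=1/((2K-1)\beta)$, recovery succeeds for every $\sigma\in(\sigma_0,\sigma_1)$. If $\alpha<\alpha_c$, there is $\delta>0$ such that recovery is impossible for all $\sigma>\sigma_1-\delta$ and all $\tau\in[0,1)$.*

*Proof.* Put $r_1=1/(2K-1)$ and $t=Dr_1/\sigma_1=(D-1)\alpha_c$. For $D=2$ we have $t=1/(K-1)$ and $\alpha\beta=\alpha$. For $D=3$ we have $t=3/(4K-3)<1$. In that dimension $\alpha\beta=2\alpha$ if $\alpha\le1/2$, and $\alpha\beta\ge1$ otherwise. In both dimensions, $t\le K-1$ and $\alpha\beta-t$ has the sign of $\alpha-\alpha_c$.

Let $\alpha>\alpha_c$, $\tau=r_1/\beta$ and $\sigma<\sigma_1$. Then $\kappa=r_1$ and

$$\Gamma=-(K-1)(\sigma_1-\sigma)+(D\tau-\alpha\sigma)_+ .$$

Since $\alpha>t/\beta=D\tau/\sigma_1$, we have

$$D\tau-\alpha\sigma<(t/\beta)(\sigma_1-\sigma)\le(K-1)(\sigma_1-\sigma).$$

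Hence $\Gamma<0$.

For the second claim, write

$$\Gamma=(2K-1)(\sigma-\sigma_1)+D\ell+K(r-\kappa).$$

This is positive for $\sigma>\sigma_1$. At $\sigma=\sigma_1$ it is nonnegative, and it vanishes only if $r_1/\beta\le\tau\le\alpha\sigma_1/D$. That requires $\alpha\beta\ge t$. So for $\alpha<\alpha_c$ it is positive for all $\tau\in[0,1]$. By compactness, it stays positive for $\sigma$ near $\sigma_1$. □

| $D$ | $K$ | single frame $\sigma_0$ | known motion $\sigma_1$ | critical regularity $\alpha_c$ |
|---|---|---|---|---|
| 2 | 2 | 0 | 2/3 | 1 |
| 2 | 4 | 2/3 | 6/7 | 1/3 |
| 3 | 2 | 1 | 5/3 | 3/10 |
| 3 | 3 | 3/2 | 9/5 | 1/6 |
| 3 | 4 | 5/3 | 13/7 | 3/26 |

For $D=3$ and every $K\ge2$, Kolmogorov's exponent $1/3$ exceeds $\alpha_c$.

**Choice of the Time Step.**

**Corollary 2.** *Let $D=K=3$ and $\alpha=1/3$, and put*

$$\sigma^*(\tau)=\min\Big\{\frac32+3\tau,\ \frac95,\ \frac9{14}(3-\tau)\Big\}.$$

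*For $3/2<\sigma<2$, recovery succeeds if $\sigma<\sigma^*(\tau)$ and is impossible if $\sigma>\sigma^*(\tau)$.*

*Proof.* Here $\beta=2$, and

$$\Gamma=\max\Big\{2\sigma-3-6\tau,\ \ 5\sigma-9,\ \ \tfrac{14}3\sigma-9+3\tau,\ \ \tfrac53\sigma-3-3\tau\Big\}.$$

All four terms increase with $\sigma$. The zeros of the first three are the entries of $\sigma^*$. The zero of the fourth is at least $9/5$. □

Thus the exponent $9/5$ is attained exactly for displacements from $d^{1/10}$ to $d^{1/5}$ voxels. For shorter time steps, too many ghosts travel with the flow. For longer ones, neighboring particles no longer predict a displacement to one voxel. From $d^{2/3}$ voxels on, the second frame does not raise the exponent at all.

**Rough Flows.** For $D=K=3$ and $\alpha<1/6$, the exponent $\Gamma$ decreases in $\tau$ up to $\tau=r/2$ and is nondecreasing afterwards. Its minimum is

$$\max\{5\sigma-9,\ (7/2-\alpha)\sigma-6\}.$$

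The best sparsity exponent over all time steps is therefore $12/(7-2\alpha)$.

**Two Projections in the Plane.** The case $D=K=2$ is the introductory example of [9]. For $\alpha<1$, we have $\Gamma\ge(1-\alpha)\sigma>0$ for every $\tau$, so recovery is impossible for every $\sigma\in(0,1)$. For $\alpha>1$ and $\tau=1/3$, it succeeds for every $\sigma\in(0,2/3)$. The best exponent thus jumps from $0$ to $2/3$ at Lipschitz regularity.

## 6 Conclusion

We determined the sparsity exponents of two-frame compressed motion sensing for unknown Gaussian flows in a grid model. A linear program attains them, and no estimator exceeds them. In three dimensions, an unknown flow with Kolmogorov's spectrum reaches the known-motion limit if the time step is chosen well.

The results are asymptotic and concern all but a vanishing fraction of the particles. The program (11) has polynomial but large size, and it has not been tested numerically. The boundary case $\Gamma=0$, exact recovery of every particle, and flows that solve the Navier–Stokes equations without known collision bounds remain open.
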